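# Exact error thresholds for the inexact proximal point method on piecewise-star-convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine exactly which relative error tolerances $\sigma_k$ guarantee convergence of the inexact proximal point method for piecewise star-convex functions. For proximal parameters in a compact subinterval of $(0,\infty)$, Ferreira, Gonçalves and Melo proved that the iterates converge if they accumulate in the interior of a region and $\sum_k\sigma_k/(1-\sigma_k)<\infty$. We show that this conclusion holds throughout the class if and only if $\sup_m\sum_{k}\sigma_{m+k}^2/(k+1)<\infty$. For star-convex functions the necessary and sufficient condition is the strictly weaker one $\sum_k\sigma_k^2/(k+1)<\infty$. In particular, the tolerances $(\ln(k+3))^{-a}$ suffice exactly when $a>1/2$. Both characterizations are proved for more general proximal parameters and extend to piecewise quasar-convex functions. We also treat accumulation points on the boundary of a region, and obtain $o(1/k)$ rates for the objective values and for the smallest subgradient norm.

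**keywords:** inexact proximal point method; relative errors; piecewise star-convexity; quasar-convexity.

**AMS subject classifications:** 90C26, 90C30, 49J52, 65K05.

## 1 Introduction

The subproblems of the proximal point method are usually solved approximately. A convenient stopping rule asks that the residual be at most a fraction $\sigma_k$ of the scaled step. The faster $\sigma_k$ must decay, the more expensive the subproblems become, so it is natural to ask how slowly it may decay without destroying convergence of the iterates.

For maximal monotone operators, Rockafellar [18] used summable tolerances, and Han and He [14] relaxed the relative criterion to $\sum_k\sigma_k^2<\infty$. A constant tolerance is allowed if a projection step is added, as in Solodov and Svaiter [19]. It is also allowed for bounded sequences when the objective has the Kurdyka–Łojasiewicz property, as in Attouch, Bolte and Svaiter [3].

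A separate line of work weakens convexity to star-convexity [17] or quasar-convexity [15]. Exact proximal methods for quasar-convex functions are analyzed in [2, 11], an inexact method with summable errors in [16], and an inexact method for star-monotone operators in [5]. Dao and Tam [10] proved local convergence of the exact method for minima of finitely many convex functions. The work closest to ours is that of Ferreira, Gonçalves and Melo [12], on functions that are star-convex on each of finitely many convex regions. Their main result [12, Theorem 4.2] assumes proximal parameters $\lambda_k\in[\bar\lambda,\hat\lambda]\subset(0,\infty)$, an accumulation point interior to a region, and $\sum_k\sigma_k/(1-\sigma_k)<\infty$. It concludes that the whole sequence converges to a local minimizer.

Our goal is to replace the last hypothesis by a necessary and sufficient one, for the same algorithm. When $\lambda_k\in[\bar\lambda,\hat\lambda]$, the answer is
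$$\sup_{m\ge0}\sum_{k=0}^\infty\frac{\sigma_{m+k}^2}{k+1}<\infty\quad\text{for several regions},\qquad \sum_{k=0}^\infty\frac{\sigma_k^2}{k+1}<\infty\quad\text{for one region};$$
see Corollary 5.1. Both conditions admit every sequence in $\ell^p$, for any $p<\infty$, as well as logarithmically decaying sequences. They are therefore much weaker than square summability. The second condition remains necessary for functions with Lipschitz gradient whose subproblems are all strongly convex.

We also remove the upper bound on $\lambda_k$, and both bounds when there is one region. The positive results hold for piecewise quasar-convex functions, an extension proposed in [12, Section 7]. The interior hypothesis can be dropped at local minimizers, for convex pieces, and when limiting subgradients are used. It cannot be dropped in general, even if $\sigma_k\equiv0$.

Sufficiency is proved with a function that adds a time-weighted objective gap to the squared distance, a device that goes back to Güler's analysis of the exact convex method [13]. The growing weight absorbs most of the error. Necessity rests on a star-convex spiral adapted to the given parameters. Spirals are a classical source of counterexamples for gradient flows [1, 9]. Our last construction also uses the fact that Clarke subdifferentials can be large, in the spirit of [4, 8].

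Section 2 fixes notation and states the two error conditions. Section 3 proves a local subgradient inequality. Section 4 recalls the method and proves convergence (Section 4.1) and rates (Section 4.2). Section 5 contains the counterexamples and the characterization, and Section 6 concludes.

## 2 Preliminaries

In this section we collect the facts about subdifferentials and sequences that are used later. We write $\mathbb N=\{0,1,\dots\}$.

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Its Clarke subdifferential has closed graph [6, Proposition 2.1.5] and satisfies [6, Theorem 2.5.1]
$$\partial^cf(x)=\operatorname{co}\Big\{\lim_j\nabla f(x^j):\ x^j\to x,\ f\text{ is differentiable at }x^j\Big\}.\tag{1}$$
A vector $u$ is a *Fréchet subgradient* at $x$ if $f(x')\ge f(x)+\langle u,x'-x\rangle+o(\|x'-x\|)$. The *limiting subdifferential* $\partial^Lf(x)\subset\partial^cf(x)$ consists of the limits of Fréchet subgradients at points tending to $x$; see [7].

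Given $\{\lambda_k\}\subset(0,\infty)$ and $\{\sigma_k\}\subset[0,1)$, set
$$t_k:=\frac1{\lambda_k},\qquad T_k:=1+\sum_{j<k}t_j,\qquad \Sigma_m:=\sum_{k=m}^\infty\frac{\sigma_k^2\,t_k}{1+t_m+\dots+t_k}.\tag{2}$$
Our two error conditions are
$$\textbf{(S)}\quad\Sigma_0<\infty,\qquad\qquad\textbf{(U)}\quad\sup_{m}\Sigma_m<\infty.$$

**Remark 2.1** Since $\Sigma_m\le\sum_k\sigma_k^2$, the conditions of [12] and [14] imply (U). If $\lambda_k\in[\bar\lambda,\hat\lambda]$, then $\Sigma_m$ is comparable to $\sum_k\sigma_{m+k}^2/(k+1)$, uniformly in $m$. In that case (S) and (U) coincide for nonincreasing tolerances, but not in general. For example, let $\sigma_k=1/2$ when $2^j\le k<2^j+j$ for some $j$, and $\sigma_k=0$ otherwise. Then (S) holds and (U) fails.

We close the section with a form of the Abel–Dini theorem.

**Lemma 2.1** *Let $0\le e_k\le1$ and $S_k:=1+\sum_{j\le k}e_j$, with $S_{-1}:=1$. For $0\le m\le n$,*
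$$\frac12\ln\frac{S_n}{S_{m-1}}\le\sum_{k=m}^n\frac{e_k}{S_k}\le\ln\frac{S_n}{S_{m-1}}.$$

*Proof* Sum the inequalities $e_k/S_k\le\ln(S_k/S_{k-1})\le e_k/S_{k-1}\le2e_k/S_k$. □

## 3 Piecewise-quasar-convex functions

In this section we recall the function class and derive the one geometric inequality needed in the analysis.

**Definition 3.1** Let $\mathcal P=\{\mathcal C_i\}_{i\in I}$ be a finite cover of $\mathbb R^n$ by nonempty closed convex sets, called *regions*, and let $\gamma\in(0,1]$. A function $f$ is *piecewise quasar-convex* (PWQC) if, for each $i$, it attains its minimum $f_i^*$ over $\mathcal C_i$ on a nonempty set $X_i^*$, and
$$f(x+\tau(x^*-x))\le f(x)-\gamma\tau\,(f(x)-f_i^*),\qquad \forall x\in\mathcal C_i,\ x^*\in X_i^*,\ \tau\in[0,1].\tag{3}$$
If $\gamma=1$, it is *piecewise star-convex* (PWSC). If $\mathcal P=\{\mathbb R^n\}$, we omit the word "piecewise".

Region-dependent constants $\gamma_i$ are covered by taking their minimum. Put $I(x):=\{i:x\in\mathcal C_i\}$. The next result builds on [12, Proposition 3.1], which concerns interior points and $\gamma=1$.

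**Proposition 3.1** *Let $f$ be locally Lipschitz and PWQC, and let $\bar x\in\mathbb R^n$. There exist $R>0$ and $K\ge0$ such that*
$$\gamma\,(f(x)-f(\bar x))\le\langle u,x-\bar x\rangle+K\|u\|^2\tag{4}$$
*whenever $\|x-\bar x\|\le R$, $f(x)\ge f(\bar x)$ and $u\in\partial^Lf(x)$. The same statement holds with $u\in\partial^cf(x)$ in each of the following cases:*

a) *$\bar x\in\operatorname{int}\mathcal C_i$ for some $i$;*

b) *$\bar x$ is a local minimizer of $f$;*

c) *$f$ is convex on $\mathcal C_i$ for every $i\in I(\bar x)$.*

*If $\mathcal P=\{\mathbb R^n\}$ and $\bar x$ is a minimizer, then (4) holds with $K=0$ for all $x$ and all $u\in\partial^cf(x)$.*

*Proof* If $u$ is a Fréchet subgradient at $x\in\mathcal C_i$, letting $\tau\downarrow0$ in (3) gives
$$\gamma\,(f(x)-f_i^*)\le\langle u,x-x^*\rangle,\qquad\forall x^*\in X_i^*.\tag{5}$$
By (1), inequality (5) also holds for $x\in\operatorname{int}\mathcal C_i$ and $u\in\partial^cf(x)$. This proves the last assertion. Since there are finitely many regions and they are closed, each $u\in\partial^Lf(x)$ satisfies (5) for at least one $i\in I(x)$. For the same reason we can choose $R$ so that $I(x)\subset I(\bar x)$ whenever $\|x-\bar x\|\le2R$.

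Suppose that (5) holds for some $i\in I(\bar x)$. If $\bar x\in X_i^*$, then (4) holds with $K=0$. Otherwise $\delta_i:=f(\bar x)-f_i^*>0$. With $D_i:=\operatorname{dist}(\bar x,X_i^*)$, inequality (5) then yields
$$\gamma(f(x)-f(\bar x))-\langle u,x-\bar x\rangle\le D_i\|u\|-\gamma\delta_i\le\frac{D_i^2}{4\gamma\delta_i}\|u\|^2 .$$
Taking the largest of these constants proves the statement for $\partial^Lf$. After decreasing $R$, it also proves case (a).

In case (b), zero is a Fréchet subgradient at $\bar x$, so (5) gives $\bar x\in X_i^*$ for all $i\in I(\bar x)$. Hence $\gamma(f(x')-f(\bar x))\le\langle\nabla f(x'),x'-\bar x\rangle$ at every differentiability point $x'$ with $\|x'-\bar x\|\le2R$. In case (c), this holds with $1$ in place of $\gamma$, because $f$ is convex on the segment $[\bar x,x']$. In both cases, (1) and $f(x)\ge f(\bar x)$ give (4) with $K=0$. □

## 4 Inexact proximal point method

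In this section we recall the method of [12] and prove the positive results. Throughout the section, $f$ is locally Lipschitz and PWQC.

**Algorithm 1** (inexact proximal point method [12])

*Input:* $x_0\in\mathbb R^n$, $\{\lambda_k\}\subset(0,\infty)$ and $\{\sigma_k\}\subset[0,1)$.

*Iteration $k\in\mathbb N$:* with $\varphi_k:=f+\frac{\lambda_k}2\|\cdot-x_k\|^2$, find $(x_{k+1},v_{k+1})$ such that
$$v_{k+1}\in\partial^c\varphi_k(x_{k+1}),\qquad\|v_{k+1}\|\le\sigma_k\lambda_k\|x_{k+1}-x_k\|,\qquad\varphi_k(x_{k+1})\le\varphi_k(x_k).\tag{6}$$

Since $f$ is bounded below, $\varphi_k$ has a global minimizer, which satisfies (6) with $v_{k+1}=0$. If $x_{k+1}=x_k$, then $x_k$ is Clarke stationary and one stops. As in [12], we therefore consider infinite sequences satisfying (6) with $x_{k+1}\ne x_k$ for all $k$. We call them *runs*.

Put $s_k:=\|x_{k+1}-x_k\|$ and $u_{k+1}:=v_{k+1}+\lambda_k(x_k-x_{k+1})\in\partial^cf(x_{k+1})$. By (6),
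$$t_k\|u_{k+1}\|\le2s_k,\qquad f(x_k)-f(x_{k+1})\ge\frac{s_k^2}{2t_k}\ge\frac{t_k}8\|u_{k+1}\|^2.\tag{7}$$
Thus $f(x_k)$ decreases strictly to a limit $\bar f$, which is the value of $f$ at every accumulation point. We write $\Delta_k:=f(x_k)-\bar f>0$.

**Definition 4.1** An accumulation point $\bar x$ of a run is *admissible* if it satisfies (a), (b) or (c) of Proposition 3.1, or if $u_k\in\partial^Lf(x_k)$ for all $k\ge1$.

At an admissible point, (4) holds with $(x,u)=(x_k,u_k)$ whenever $k\ge1$ and $\|x_k-\bar x\|\le R$. Every accumulation point is admissible if there is a single region or if all pieces are convex.

### 4.1 Asymptotic convergence analysis

We begin with the estimate that replaces the three-point inequality of [12, Lemma 4.3].

**Lemma 4.1** *Let $f(\bar x)\le\bar f$, and suppose that (4) holds for $(x,u)=(x_{k+1},u_{k+1})$. For $W\ge0$ define*
$$E_j(W):=\|x_j-\bar x\|^2+(2\gamma W+16K)\,(f(x_j)-f(\bar x)).$$
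*Then*
$$\Big(1-\frac{\sigma_k^2t_k}{t_k+\gamma W}\Big)E_{k+1}(W+t_k)\le E_k(W).\tag{8}$$

*Proof* Let $d_j:=\|x_j-\bar x\|$. From $x_k-x_{k+1}=t_k(u_{k+1}-v_{k+1})$, (4) and (6),
$$\begin{aligned}d_k^2&=d_{k+1}^2+s_k^2+2t_k\langle u_{k+1}-v_{k+1},x_{k+1}-\bar x\rangle\\&\ge d_{k+1}^2+s_k^2+2\gamma t_k(f(x_{k+1})-f(\bar x))-2Kt_k\|u_{k+1}\|^2-2\sigma_ks_kd_{k+1}.\end{aligned}$$
By (7),
$$(2\gamma W+16K)(f(x_k)-f(x_{k+1}))\ge\frac{\gamma W}{t_k}s_k^2+2Kt_k\|u_{k+1}\|^2 .$$
Adding the two inequalities and minimizing over $s_k$, we get
$$E_k(W)-E_{k+1}(W+t_k)\ge\Big(1+\frac{\gamma W}{t_k}\Big)s_k^2-2\sigma_ks_kd_{k+1}\ge-\frac{\sigma_k^2t_k}{t_k+\gamma W}\,d_{k+1}^2 .$$
Since $d_{k+1}^2\le E_{k+1}(W+t_k)$, inequality (8) follows. □

To use (8) with a large weight $W$, we need the objective gap to be small. The next lemma provides this with no decay assumption on $\sigma_k$.

**Lemma 4.2** *If a run is bounded and all its accumulation points are admissible, then $T_k\Delta_k\to0$.*

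*Proof* We claim that, for every $\varepsilon>0$, we have $\Delta_k\le\varepsilon\|u_k\|$ for all large $k$. Otherwise $\|u_k\|<\Delta_k/\varepsilon$ along a subsequence converging to some $\bar x$. Along it $u_k\to0$, and (4) eventually gives
$$\gamma\Delta_k\le\frac{\Delta_k}\varepsilon\big(\|x_k-\bar x\|+K\|u_k\|\big).$$
This is impossible for large $k$, since $\Delta_k>0$.

Fix $B>0$. By the claim, (7) and the boundedness of $\{s_k\}$, for all large $k$ we have $\Delta_k-\Delta_{k+1}\ge Bt_k\Delta_{k+1}^2$ and $Bt_k\Delta_{k+1}\le1$. Hence
$$\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac{Bt_k}{1+Bt_k\Delta_{k+1}}\ge\frac{Bt_k}2 .$$
If $T_k\to\infty$, summation gives $\limsup_kT_k\Delta_k\le2/B$, and $B$ is arbitrary. If $\{T_k\}$ is bounded, the conclusion follows from $\Delta_k\to0$. □

We can now prove the main convergence theorem. Its case (i) contains [12, Theorem 4.2(b)].

**Theorem 4.1** *Let $\inf_k\lambda_k>0$, and let $\bar x$ be an admissible accumulation point of a run. Assume that either*

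(i) *condition (U) holds; or*

(ii) *condition (S) holds, the run is bounded, and all its accumulation points are admissible.*

*Then $x_k\to\bar x$. If moreover $\sum_kt_k=\infty$, then $\bar x$ is Clarke stationary. If in addition $\bar x\in\operatorname{int}\mathcal C_i$, then $\bar x\in X_i^*$ and $\bar x$ is a local minimizer of $f$.*

*Proof* Let $\bar t:=\sup_kt_k<\infty$. By (7), $s_k\to0$. Take $R$ and $K$ from Proposition 3.1. For $k\ge m$, put $W_{m,k}:=1+\sum_{j=m}^{k-1}t_j$ in case (i), and $W_{m,k}:=T_k$ in case (ii). In both cases
$$W_{m,k+1}=W_{m,k}+t_k\le(1+\bar t)W_{m,k}.$$
Therefore there is a finite constant $\Pi$, independent of $m$, such that
$$\prod_{k\ge m}\Big(1-\frac{\sigma_k^2t_k}{t_k+\gamma W_{m,k}}\Big)^{-1}\le\prod_{k\ge m}\Big(1+\frac{\sigma_k^2t_k}{\gamma W_{m,k}}\Big)\le\exp\Big(\frac{1+\bar t}\gamma\sum_{k\ge m}\frac{\sigma_k^2t_k}{W_{m,k+1}}\Big)\le\Pi .$$
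Moreover, $E_m(W_{m,m})\to0$ along any subsequence on which $x_m\to\bar x$. In case (i) this holds because $W_{m,m}=1$, and in case (ii) it follows from Lemma 4.2.

Fix $\varepsilon\in(0,R/2]$. Choose $m$ such that $\Pi E_m(W_{m,m})\le\varepsilon^2$ and $s_k\le R/2$ for all $k\ge m$. Then $\|x_m-\bar x\|\le\varepsilon$. Suppose that $x_m,\dots,x_k$ lie within distance $\varepsilon$ of $\bar x$. Then $\|x_{k+1}-\bar x\|\le R$, so (8) applies to the steps $m,\dots,k$ and gives
$$\|x_{k+1}-\bar x\|^2\le E_{k+1}(W_{m,k+1})\le\Pi E_m(W_{m,m})\le\varepsilon^2 .$$
By induction this bound holds for all $k\ge m$. Since $\varepsilon$ is arbitrary, $x_k\to\bar x$.

By (7), $\sum_kt_k\|u_{k+1}\|^2<\infty$. If $\sum_kt_k=\infty$, a subsequence of $\{u_k\}$ tends to zero, so $0\in\partial^cf(\bar x)$. The last assertion follows from (5) with $x=\bar x$ and $u=0$. □

With a single region, no assumption on accumulation points and no bounds on $\lambda_k$ are needed.

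**Theorem 4.2** *Let $f$ be quasar-convex with minimum value $f^*$, and let $\beta_k:=\sigma_k^2t_k/(t_k+\gamma(T_k-1))$. For every run, every minimizer $x^*$ and every $N$,*
$$\|x_N-x^*\|^2+2\gamma(T_N-1)(f(x_N)-f^*)\le\|x_0-x^*\|^2\prod_{k<N}(1-\beta_k)^{-1}.\tag{9}$$
*Under (S) every run converges, and its limit is a global minimizer if $\sum_kt_k=\infty$.*

*Proof* Inequality (9) follows by iterating (8) with $\bar x=x^*$, $K=0$ and $W=T_k-1$. Assume (S). Since $\beta_k<1$ and
$$\beta_k\le\frac{1+t_0}{\gamma t_0}\cdot\frac{\sigma_k^2t_k}{T_{k+1}},$$
the product $\Pi:=\prod_k(1-\beta_k)^{-1}$ is finite.

If $\sum_kt_k<\infty$, then $\sum_ks_k\le(\sum_kt_k)^{1/2}(\sum_ks_k^2/t_k)^{1/2}<\infty$ by (7), so the run converges. Otherwise, (9) shows that the run is bounded and that $\bar f=f^*$. Let $\bar x$ be an accumulation point; it is a minimizer. With this $\bar x$ and $K=0$, Lemma 4.2 gives $E_m(T_m-1)\to0$ along a subsequence. By (8), $\|x_k-\bar x\|^2\le\Pi E_m(T_m-1)$ for all $k\ge m$. Hence $x_k\to\bar x$. □

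### 4.2 Iteration complexity analysis

We next record the rates that accompany these theorems.

**Theorem 4.3** *Let $\sum_kt_k=\infty$. Consider a bounded run with $s_k\to0$ whose accumulation points are all admissible, for instance a convergent run provided by Theorem 4.1 or 4.2. Then*
$$f(x_N)-\bar f=o(1/T_N),\qquad\min_{1\le k\le N}\|u_k\|=o(1/T_N).$$

*Proof* The first estimate is Lemma 4.2. For large $N$, let $m<N$ be the largest index with $T_m\le T_N/2$. Then $m\to\infty$ as $N\to\infty$. If $t_m\ge T_N/4$, then (7) gives $T_N\|u_{m+1}\|\le8s_m$. Otherwise $\sum_{k=m+1}^{N-1}t_k\ge T_N/4$, and summing (7) gives
$$T_N^2\min_{1\le k\le N}\|u_k\|^2\le32\,T_N\Delta_{m+1}\le64\,T_{m+1}\Delta_{m+1}.$$
Both bounds tend to zero. □

If $\lambda_k\le\hat\lambda$, such a run reaches $f(x_k)-\bar f\le\varepsilon$, and produces a Clarke subgradient of norm at most $\varepsilon$, within $o(1/\varepsilon)$ iterations. These are asymptotic statements for each fixed run. The corresponding bounds in [12] are $\mathcal O(1/\varepsilon)$ and $\mathcal O(1/\varepsilon^2)$.

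## 5 Necessity of the error conditions

In this section we construct a nonconvergent run for every pair of parameter sequences violating (S) or (U). The basic object is a planar spiral that satisfies (6) with zero residual. The permitted errors are then used to move along a further coordinate.

**Lemma 5.1** *Suppose that $\Sigma_0=\infty$, and put $S_k:=1+\sum_{j\le k}\sigma_j^2t_j/T_{j+1}$. There exist $g\in C^1(\mathbb R^2)$, a constant $c>0$, and points $y_k\in\mathbb R^2$ with $\|y_k\|$ strictly decreasing to $0$, such that:*

a) *$g(0)=0<g(y)$ for $y\neq0$, and $g(\tau y)\le\tau^2g(y)$ for $\tau\in[0,1]$;*

b) *$\nabla g(y_{k+1})=\lambda_k(y_k-y_{k+1})$ and $g(y_k)-g(y_{k+1})\ge\lambda_k\|y_{k+1}-y_k\|^2$;*

c) *$\|y_{k+1}-y_k\|\ge c\,\sigma_kt_k/(T_{k+1}S_k)$.*

*If $\lambda_k\in[\bar\lambda,\hat\lambda]\subset(0,\infty)$ and $L>0$ is given, then $\nabla g$ can be taken $L$-Lipschitz.*

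*Proof* We call the situation of the last sentence the *smooth case*. In the general case put $q=0$ (with $0^0=1$) and $M=1$. In the smooth case choose $q\in(0,1)$ and $M$ with
$$\nu:=q^{-3}-1\le\min\Big\{\frac12,\frac L{16\hat\lambda}\Big\},\qquad M\ge\max\Big\{1,\frac1{\bar\lambda(1-q)}\Big\}.$$
In that case $M$ will be enlarged in Step 5. The letter $C$ denotes constants independent of $M$.

*Step 1: weights.* Let $V_k:=M+\sum_{j<k}t_j$, so that $T_k\le V_k\le MT_k$. Define
$$\eta_k:=\frac{t_k}{V_{k+1}},\qquad\Lambda_k:=1+\sum_{j\le k}\eta_j,\qquad Q_k:=1+\sum_{j\le k}\sigma_j^2\eta_j,$$
$$a_k:=\max\{\sigma_kQ_k^{-1/2},\Lambda_k^{-2/3}\},\qquad b_k:=\sup_{j\in\mathbb N}q^{|k-j|}a_j\in[a_k,1].$$
Then $Q_k\le S_k$ and $\Lambda_k\ge Q_k\to\infty$. Lemma 2.1 and the bound $\sum_k\eta_k\Lambda_k^{-4/3}\le\int_1^\infty s^{-4/3}ds=3$ give
$$\sum_{k\le N}a_k^2\eta_k\le3+\ln Q_N,\qquad\sum_ka_k^2\eta_k=\infty .$$
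In the general case $b_k=a_k$. In the smooth case $V_k/V_{k+1}=1-\eta_k\ge q$, so $\eta_k\le(\hat\lambda/\bar\lambda)q^{-|k-j|}\eta_j$. We use $b_k^2\le\sum_jq^{2|k-j|}a_j^2$ and separate the terms $j\le N$ from the terms $j>N$ to obtain
$$\sum_{k\le N}b_k^2\eta_k\le\frac{2\hat\lambda}{\bar\lambda(1-q)}\sum_{j\le N}a_j^2\eta_j+\frac1{(1-q)^2}.$$
In both cases, therefore, there is $B\ge1$, independent of $M$, with
$$\sum_{k\le N}b_k^2\eta_k\le B(1+\ln Q_N),\qquad\sum_kb_k^2\eta_k=\infty.\tag{10}$$
Put $\epsilon:=1/(4\sqrt B)\le1/4$.

*Step 2: the points.* Define
$$\mu_k:=\frac{\epsilon b_k}{V_{k+1}},\qquad\alpha_k:=t_k\mu_k=\epsilon b_k\eta_k,\qquad\theta_k:=\sum_{j<k}\alpha_j,\qquad h_k:=\sum_{j\ge k}t_j\mu_j^2 .$$
We have $0<\alpha_k\le\epsilon$. Since $t_j/V_{j+1}^2\le1/V_j-1/V_{j+1}$, we also have $0<h_k\le\epsilon^2/V_k$. Let $\rho_0:=0$ and
$$\rho_{k+1}:=\rho_k+\ln\frac{1+2t_kh_{k+1}}{\cos\alpha_k},\qquad r_k:=e^{-\rho_k},\qquad y_k:=r_k(\cos\theta_k,\sin\theta_k).\tag{11}$$
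For $s\in[0,1]$ one has $s/2\le\ln(1+s)\le s$ and $s^2/2\le-\ln\cos s\le s^2$. As $t_kh_{k+1}+\alpha_k^2=t_kh_k$, it follows that
$$\tfrac12t_kh_k\le\rho_{k+1}-\rho_k\le2t_kh_k.\tag{12}$$
Exchanging the order of summation gives, for $m<n$,
$$\sum_{k=m}^{n-1}t_kh_k=\epsilon^2\sum_{j=m}^{n-1}b_j^2\eta_j\Big(1-\frac{V_m}{V_{j+1}}\Big)+(V_n-V_m)h_n.\tag{13}$$
Take $m=0$. Since $1-V_0/V_{j+1}\ge\eta_0>0$, relations (10), (12) and (13) show that $\rho_n$ increases strictly to $\infty$. They also show that
$$\rho_n\le2\epsilon^2\big(B(1+\ln Q_n)+1\big)\le1+\tfrac12\ln Q_n .$$
Consequently,
$$\|y_{k+1}-y_k\|\ge r_k\sin\alpha_k\ge\frac{r_k\alpha_k}2\ge\frac{\epsilon\,\sigma_k\eta_k}{2e\,Q_k}\ge\frac\epsilon{2eM}\cdot\frac{\sigma_kt_k}{T_{k+1}S_k},$$
which proves (c).

*Step 3: the angle as a function of the radius.* Since $V_k/V_{k+1}=1-\eta_k\le e^{-\alpha_k}$,
$$V_m/V_n\le e^{-(\theta_n-\theta_m)}\quad(m\le n),\qquad\text{and in particular}\quad1/V_n\le e^{-\theta_n}/M.\tag{14}$$
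Also $\theta_{k+1}\ge\epsilon(\Lambda_k-1)\Lambda_k^{-2/3}\ge\epsilon(\Lambda_k^{1/3}-1)$. Hence $\theta_k\to\infty$, and
$$b_k\ge\Lambda_k^{-2/3}\ge(1+\theta_{k+1}/\epsilon)^{-2}\ge\epsilon^2(1+\theta_k)^{-2}.$$
For $l\in\mathbb N$, let $k_l$ be the first index with $\theta_{k_l}\ge l$. Take $m=k_l$ and $n=k_{l+1}$, so that $\theta_n-\theta_m\ge3/4$. By (12)–(14),
$$\rho_n-\rho_m\ge\frac{\epsilon^3}{2(l+2)^2}\sum_{j=m}^{n-1}\alpha_j\big(1-e^{-(\theta_{j+1}-\theta_m)}\big)\ge\frac{\epsilon^3}{2(l+2)^2}\int_0^{3/4}(1-e^{-s})\,ds\ge\frac{\epsilon^3}{10(l+2)^2}.$$
Fix a nondecreasing $\chi\in C^\infty(\mathbb R)$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and set
$$\Theta(\rho):=\sum_{l\ge0}\chi\Big(\frac{\rho-\rho_{k_l}}{\rho_{k_{l+1}}-\rho_{k_l}}\Big).$$
This function is smooth, nonnegative and nondecreasing, and it maps $[\rho_{k_l},\rho_{k_{l+1}}]$ onto $[l,l+1]$. Therefore
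$$|\Theta(\rho_k)-\theta_k|\le1,\qquad|\Theta'|+|\Theta'|^2+|\Theta''|\le C(1+\Theta)^4.\tag{15}$$

*Step 4: the angular profile.* Put $p_0:=\mu_0$ and $p_{k+1}:=(1+2t_kh_{k+1})\tan(\alpha_k)/t_k$. From $2t_kh_{k+1}\le\eta_k/8$ and $1\le\tan(\alpha_k)/\alpha_k\le1+\alpha_k^2\le1+\eta_k/16$, we get
$$\mu_k\le p_{k+1}\le(1+\eta_k)\mu_k .$$
We construct a positive nonincreasing $H\in C^1(\mathbb R)$, affine on $(-\infty,0]$, with
$$H(\theta_k)=h_k,\qquad H'(\theta_k)=-p_k .$$
Since $h_k-h_{k+1}=\alpha_k\mu_k$, it suffices to choose $-H'$ on $[\theta_k,\theta_{k+1}]$ continuous and nonnegative, with end values $p_k,p_{k+1}$ and mean $\mu_k$. We also require $|H'|\le2\max\{p_k,p_{k+1},\mu_k\}$ there. In the general case, take $-H'$ affine on two sufficiently short end intervals and constant between them.

In the smooth case take, for $\tau\in[0,1]$,
$$-H'(\theta_k+\tau\alpha_k):=\mu_k+(p_k-\mu_k)(1-\tau)(1-3\tau)+(p_{k+1}-\mu_k)\,\tau(3\tau-2).$$
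On $[0,1]$ both polynomials have mean zero and are bounded by $1$ in absolute value, and their derivatives are bounded by $4$. For $k\ge1$ we have $b_{k-1}/b_k\in[q,q^{-1}]$, and hence $\mu_{k-1}/\mu_k\in[q,q^{-2}]$. Since also $1+\eta_k\le q^{-1}$ for all $k$, both $p_k$ and $p_{k+1}$ differ from $\mu_k$ by at most $\nu\mu_k$. Thus $0\le-H'\le2\mu_k$, and
$$|H''|\le8\nu\mu_k/\alpha_k=8\nu\lambda_k\le L/2\qquad\text{on }(\theta_k,\theta_{k+1}).$$

In both cases $h_k,p_k,p_{k+1},\mu_k\le1/V_k$. Hence (14) gives
$$H(\theta)+|H'(\theta)|\le4e^{-\theta}/M,\qquad\forall\theta\in\mathbb R.\tag{16}$$

*Step 5: the function.* Let $\psi(s):=\chi(s+3)-\chi(s+3-2\pi)$. This function is nonnegative, equals $1$ on $[-2,2]$, vanishes outside $[-3,2\pi-2]$, and satisfies $\sum_{j\in\mathbb Z}\psi(s+2\pi j)=1$. Writing $\theta^{(j)}:=\theta+2\pi j$, define
$$A(\rho,\theta):=\sum_{j\in\mathbb Z}\psi\big(\theta^{(j)}-\Theta(\rho)\big)H(\theta^{(j)}),\qquad g(r\cos\theta,r\sin\theta):=r^2A(-\ln r,\theta),\qquad g(0):=0 .$$
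The function $A$ is positive, of class $C^1$, and $2\pi$-periodic in $\theta$. Shifting the summation index gives
$$A_\rho=-\Theta'\sum_j\chi'\big(\theta^{(j)}-\Theta+3\big)\big(H(\theta^{(j)})-H(\theta^{(j+1)})\big)\le0 .$$
This proves (a).

At most two terms of $A$ contribute at any point, and they have $\theta^{(j)}\ge\Theta-3$. By (15) and (16), each of $A,A_\rho,A_\theta,A_{\rho\rho},A_{\rho\theta}$ is bounded in absolute value by $C(1+\Theta)^4e^{-\Theta}/M$, hence by $C/M$. In the polar frame $(e_r,e_\theta)$,
$$\nabla g=r(2A-A_\rho)\,e_r+rA_\theta\,e_\theta,$$
so $g\in C^1(\mathbb R^2)$.

In the smooth case we also have $|A_{\theta\theta}|\le L/2+C/M$ almost everywhere. Away from the origin, $\nabla g$ is locally Lipschitz, and its derivative in the polar frame is almost everywhere
$$\begin{pmatrix}2A-3A_\rho+A_{\rho\rho}&A_\theta-A_{\rho\theta}\\A_\theta-A_{\rho\theta}&2A-A_\rho+A_{\theta\theta}\end{pmatrix}.$$
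The norm of this matrix is at most $L/2+C/M$, which is at most $L$ for large $M$. Then $\nabla g$ is $L$-Lipschitz on every segment avoiding the origin, and by continuity on $\mathbb R^2$.

*Step 6: proof of (b).* By (15), $A(\rho,\theta)=H(\theta)$ near each point $(\rho_k,\theta_k)$. Hence $g(y_k)=r_k^2h_k$, and in the polar frame at $y_{k+1}$,
$$\nabla g(y_{k+1})=r_{k+1}(2h_{k+1}e_r-p_{k+1}e_\theta).$$
In the same frame, (11) and the definition of $p_{k+1}$ give
$$y_k=r_k(\cos\alpha_k\,e_r-\sin\alpha_k\,e_\theta)=r_{k+1}\big((1+2t_kh_{k+1})e_r-t_kp_{k+1}e_\theta\big)=y_{k+1}+t_k\nabla g(y_{k+1}).$$
Finally, $h_k-h_{k+1}=\lambda_k\alpha_k^2$ and $r_k^2\ge r_{k+1}^2(1+4t_kh_{k+1})$. Therefore
$$\begin{aligned}g(y_k)-g(y_{k+1})&=r_k^2(h_k-h_{k+1})+(r_k^2-r_{k+1}^2)h_{k+1}\\&\ge\lambda_k\big(r_k^2\sin^2\alpha_k+4t_k^2h_{k+1}^2r_{k+1}^2\big)=\lambda_k\|y_{k+1}-y_k\|^2 .\qquad\square\end{aligned}$$

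The necessity of (S) follows quickly.

**Theorem 5.1** *If (S) fails, there is a coercive star-convex $f\in C^1(\mathbb R^3)$ with a bounded run whose accumulation points fill a nondegenerate segment. If $\lambda_k\in[\bar\lambda,\hat\lambda]\subset(0,\infty)$, then $\nabla f$ can be taken $L$-Lipschitz for any prescribed $L>0$.*

*Proof* Take $g$ and $y_k$ from Lemma 5.1, and put $L=1$ if no constant is prescribed. Define
$$f(y,z):=g(y)+\frac L2\max\{0,|z|-1\}^2,\qquad z_k:=\sin\Big(\sum_{j<k}\sigma_j\|y_{j+1}-y_j\|\Big),\qquad x_k:=(y_k,z_k).$$
By Lemma 5.1(a), $f$ is coercive and star-convex, with set of minimizers $\{0\}\times[-1,1]$. It has the required smoothness.

By Lemma 5.1(b), $\nabla\varphi_k(x_{k+1})=(0,\lambda_k(z_{k+1}-z_k))$. Since $|z_{k+1}-z_k|\le\sigma_k\|y_{k+1}-y_k\|$, the residual test in (6) holds. The descent test holds strictly, because
$$\frac{\lambda_k}2\|x_{k+1}-x_k\|^2\le\frac{1+\sigma_k^2}2\lambda_k\|y_{k+1}-y_k\|^2<g(y_k)-g(y_{k+1}).\tag{17}$$
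By Lemmas 5.1(c) and 2.1, the series $\sum_j\sigma_j\|y_{j+1}-y_j\|$ diverges, while its terms tend to zero. Hence every minimizer is an accumulation point. □

For $L<\bar\lambda$, each subproblem in this example is strongly convex with minimizer $(y_{k+1},z_k)$. The failure is therefore not caused by spurious stationary points of $\varphi_k$.

With several regions, a run can also wait on a boundary until a stretch of large tolerances arrives. This is why (U) replaces (S). The next lemma builds such a boundary. We write points of $\mathbb R^4$ as $(y,z,w)\in\mathbb R^2\times\mathbb R\times\mathbb R$ and use the regions
$$\mathcal C_0:=\{z\ge0\},\qquad\mathcal C_\pm:=\{z\le0,\ \pm w\ge0\}.$$

**Lemma 5.2** *There is an absolute constant $\kappa\in(0,1]$ with the following property. If $g\in C^1(\mathbb R^2)$ satisfies Lemma 5.1(a), there is a locally Lipschitz $f$, PWSC with respect to $\{\mathcal C_0,\mathcal C_+,\mathcal C_-\}$, such that for all $y\in\mathbb R^2$ and $z\in[-1,1]$:*

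a) *$f(y,z,0)=g(y)$ and $(\nabla g(y),0,0)\in\partial^cf(y,z,0)$;*

b) *if $\|y\|^2+(z+1)^2<1/16$ and $\|\nabla g(y)\|\le\kappa/2$, then $\partial^cf(y,z,0)$ contains every vector of norm at most $\kappa/2$.*

*Proof* Let $\omega:\mathbb R\to[0,1]$ be smooth, supported in $[4/5,6/5]$, and equal to $1$ near $1$. With $\xi:=(y,z)\in\mathbb R^3$, put
$$\zeta_0(\xi,w):=\sum_{j\ge0}2^{-j}\omega(2^j|w|)\sum_{i=1}^3\sin(2^j\xi_i).$$
The terms have disjoint supports. Thus $|\zeta_0|\le4|w|$, and $\zeta_0$ is smooth with bounded gradient on $\{w\ne0\}$. So $\zeta_0$ is Lipschitz.

Let $p:=(0,-1,0)$. Take a smooth cutoff $\phi$ supported in $B(p,1/2)$ and equal to $1$ on $B(p,1/4)$. Choose $\kappa\in(0,1]$ so that $\zeta:=\kappa\phi\zeta_0$ is $\frac18$-Lipschitz. Then $|\zeta|\le1/16$. Define
$$P(y,z,w):=\max\big\{|1+\min\{z,0\}|,\ \big|1-|w|\big|\big\}^2,\qquad f:=g(y)+P+\zeta-1 .$$

On $\mathcal C_0$ we have $f=g(y)+\max\{1,|w|-1\}^2-1$, which satisfies (3) with $\gamma=1$.

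On $\mathcal C_\pm$ the function $P$ is homogeneous of degree two about $a_\pm:=(0,-1,\pm1)$. On the support of $\zeta$ we have $P\ge1/4$. Hence $a_\pm$ is the unique minimizer of $f$ on $\mathcal C_\pm$, with value $-1$. For $x\in\mathcal C_\pm$, put $x_\tau:=a_\pm+\tau(x-a_\pm)$. For almost every $\tau\in(0,1]$,
$$\tau^2\frac d{d\tau}\frac{(P+\zeta)(x_\tau)}\tau=P(x_\tau)+\tau\frac d{d\tau}\zeta(x_\tau)-\zeta(x_\tau).$$
Off the support of $\zeta$, the right-hand side is nonnegative. On the support, $\|x_\tau-a_\pm\|\le3/2$, so it is at least $\frac14-\frac3{16}-\frac1{16}=0$. Therefore $(P+\zeta)(x_\tau)\le\tau(P+\zeta)(x)$. Together with $g(\tau y)\le\tau g(y)$, this proves that $f$ is PWSC.

The identity in (a) is immediate. For $z>0$, we have $f=g(y)$ near $(y,z,0)$, which gives the inclusion. The case $z=0$ follows from closedness of the graph. For $-1\le z<0$, we have $P=(1-|w|)^2$ near $(y,z,0)$, and $\zeta$ vanishes near the points $(y,z,\pm\frac32 2^{-j})$. The gradients of $f$ at these points tend to $(\nabla g(y),0,\mp2)$. Averaging and using (1) completes the proof of (a).

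For (b), let $d\in[-1,1]^3$. Choose $\xi^j\to(y,z)$ with $\cos(2^j\xi_i^j)=d_i$ for $i=1,2,3$. Then
$$\nabla f(\xi^j,\pm2^{-j})\to(\nabla g(y),0,0)+(\kappa d,\mp2).$$
By (1), $\partial^cf(y,z,0)$ contains $(\nabla g(y),0,0)+[-\kappa,\kappa]^4$, which proves (b). □

**Theorem 5.2** *If (U) fails, there is a locally Lipschitz PWSC function on $\mathbb R^4$, with three polyhedral regions, and a bounded nonconvergent run that has an accumulation point in the interior of a region.*

*Proof* *Step 1: blocks.* Since $\Sigma_m\le1+\Sigma_{m+1}$, we have $\sup_{m\ge m'}\Sigma_m=\infty$ for every $m'$. We choose blocks $J_l=\{m_l,\dots,n_l-1\}$ recursively, with $J_0=\{0\}$ and $n_l<m_{l+1}$. Enumerate their union as $\iota(0)<\iota(1)<\cdots$, so that $J_l$ corresponds to the indices $j_l\le j<j_{l+1}$. Primes denote quantities formed from the subsequences $\lambda'_j:=\lambda_{\iota(j)}$ and $\sigma_j':=\sigma_{\iota(j)}$.

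Let $\tau$ be the sum of $t_k$ over the blocks preceding $J_l$. The contribution of $J_l$ to the sums $S'_j$ of Lemma 5.1 is
$$\sum_{k\in J_l}\frac{\sigma_k^2t_k}{\tau+1+t_{m_l}+\dots+t_k}\ge\frac1{1+\tau}\sum_{k\in J_l}\frac{\sigma_k^2t_k}{1+t_{m_l}+\dots+t_k}.$$
This can be made arbitrarily large by the choice of $m_l$ and $n_l$. We arrange that $S'_{j_{l+1}-1}\ge e^lS'_{j_l-1}$ for $l\ge1$. In particular, $\Sigma_0'=\infty$.

Apply Lemma 5.1 to the primed sequences. Replacing $g$ by $\delta^2g(\cdot/\delta)$ and $y_j$ by $\delta y_j$ preserves its conclusions, with a different $c$. Taking $\delta>0$ small, we may assume that $\|y_0\|\le1/8$ and that $\|\nabla g(y)\|\le\kappa/4$ for $\|y\|\le2\|y_0\|$. Let $f$ be given by Lemma 5.2.

*Step 2: excursions.* For $j_l\le j\le j_{l+1}$, put
$$D_{l,j}:=\sum_{i=j_l}^{j-1}\sigma_i'\|y_{i+1}-y_i\|.$$
Lemmas 5.1(c) and 2.1 give $D_{l,j_{l+1}}\ge cl/2$. If $D_{l,j_{l+1}}\ge2\pi$, set $z_j:=-\cos\min\{2\pi,D_{l,j}\}$ for these $j$. Otherwise set $z_j:=-1$. The definitions agree at the ends of the blocks, where $z_j=-1$.

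Put $x_j':=(y_j,z_j,0)$. We have $|z_{j+1}-z_j|\le\sigma_j'\|y_{j+1}-y_j\|$. By Lemma 5.2(a) and the computation in Theorem 5.1, each step $x_j'\to x'_{j+1}$ satisfies (6) with parameters $(\lambda_j',\sigma_j')$. The descent test is strict, as in (17). Since the increments of $D_{l,j}$ tend to zero, both $(0,-1,0)$ and $(0,1,0)\in\operatorname{int}\mathcal C_0$ are accumulation points of $\{x_j'\}$.

*Step 3: waiting between blocks.* Set $x_{\iota(j)}:=x_j'$. To fill the gap after $J_l$, write $j=j_{l+1}$ and, for a small $\tau_l>0$, set
$$x_k:=\big((1+(m_{l+1}-k)\tau_l)\,y_j,\,-1,\,0\big),\qquad n_l\le k\le m_{l+1}.$$
This agrees with $x_{m_{l+1}}=x_j'$. It remains to check the finitely many steps $k=n_l-1,\dots,m_{l+1}-1$.

As $\tau_l\to0$, the first of these tends to the step $x'_{j-1}\to x_j'$. That step satisfies the descent test strictly, and
$$\lambda'_{j-1}\|x_j'-x'_{j-1}\|\le\sqrt2\,\|\nabla g(y_j)\|<\kappa/2 .$$
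Each remaining step has length $\tau_l\|y_j\|$. It decreases $f$ by at least $\tau_lg(y_j)$, because Lemma 5.1(a) implies $g(ay)-g(by)\ge(a-b)g(y)$ for $a\ge b\ge1$.

Hence, for $\tau_l$ small enough, all these steps are nonzero, pass the descent test, satisfy $\lambda_k\|x_{k+1}-x_k\|\le\kappa/2$, and end at points covered by Lemma 5.2(b). Thus $\lambda_k(x_k-x_{k+1})\in\partial^cf(x_{k+1})$, and (6) holds with $v_{k+1}=0$. The resulting run is bounded and contains $\{x_j'\}$ as a subsequence. □

The same boundary shows that admissibility cannot be omitted from Theorem 4.1.

**Example 5.1** Let $\lambda_k\equiv1$ and $\sigma_k\equiv0$. Apply Lemma 5.2 to $g(y)=\|y\|^2$. With $c:=\kappa/10$, put
$$y_k:=\big(c/\sqrt{k+1},\,0\big),\qquad z_k:=-1+c\,(1+\sin\ln(k+2)),\qquad x_k:=(y_k,z_k,0).$$
Both $\|y_{k+1}-y_k\|^2$ and $(z_{k+1}-z_k)^2$ are at most $c^2/((k+1)(k+2))=f(x_k)-f(x_{k+1})$. So the descent test holds and $\|x_{k+1}-x_k\|\le c$. By Lemma 5.2(b), $\{x_k\}$ is a run with zero residuals. It is bounded and does not converge.

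Combining Theorems 4.1, 4.2, 5.1 and 5.2 gives the characterization.

**Corollary 5.1** *Fix $\{\lambda_k\}\subset(0,\infty)$ and $\{\sigma_k\}\subset[0,1)$.*

a) *Suppose that $\inf_k\lambda_k>0$. Condition (U) holds if and only if, in every dimension and for every locally Lipschitz PWSC function, each run with an accumulation point interior to a region converges.*

b) *Condition (S) holds if and only if, in every dimension and for every locally Lipschitz star-convex function, each run converges.*

*Both statements remain true with PWQC and quasar-convex functions in place of PWSC and star-convex ones.*

## 6 Final remark

The convergence theorem of [12] holds exactly under condition (U), and its one-region version exactly under condition (S). For $\lambda_k\in[\bar\lambda,\hat\lambda]$ and nonincreasing tolerances, both reduce to $\sum_k\sigma_k^2/(k+1)<\infty$. Logarithmic decay can therefore be enough, while no positive constant tolerance is.

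Two limits of the results should be noted. With several regions, the existence of an accumulation point remains a hypothesis, as in [12]. Also, our necessity results concern the star-convex classes, and we make no claim that (S) is necessary for convex objectives.
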